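# Differentially Private PCA that Adapts to the Top-$k$ Coherence under a Dimension-Free Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private estimation of the top-$k$ right singular subspace of a matrix $A\in\mathbb R^{n\times d}$ whose rows belong to individuals. Le, Nguyen, Ene and Nguyen recently gave an algorithm whose error decreases with the coherence of $A$. It needs an eigengap of at least $\sqrt d/\epsilon$, and its coherence parameter involves every singular vector. We give a polynomial-time $(\epsilon,\delta)$-differentially private algorithm that needs a gap of only about $\log(1/\delta)/\epsilon$, which is optimal. Its error is controlled by the coherence of the top $k$ singular vectors alone, and the dimension is replaced by an effective dimension of the spectrum. A lower bound matches the error up to a constant factor for a wide range of spectra. The algorithm reweights the rows by a fixed-point iteration and then makes a single Gaussian release.

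## 1 Introduction

Let $A=U\Sigma V^\top\in\mathbb R^{n\times d}$ have singular values $\sigma_1\ge\dots\ge\sigma_d$. Principal component analysis (PCA) asks for the span of the first $k$ columns $V_k$ of $V$. We require the answer to be differentially private under replacement of one row, where all rows have Euclidean norm at most $1$. For an output $\widehat X\in\mathbb R^{d\times k}$ with orthonormal columns, write
$$\operatorname{err}(\widehat X)=\|(I-\widehat X\widehat X^\top)V_k\|_2,\qquad \Delta_k=\sigma_k^2-\sigma_{k+1}^2 .$$

Adding Gaussian noise to $A^\top A$ gives $\operatorname{err}^2=\widetilde O(d/(\epsilon^2\Delta_k^2))$ (Dwork et al., 2014). Better accuracy is possible when no row is strongly aligned with the singular vectors. Nguyen et al. (2026) showed this for $k=1$. For general $k$, with $\|U\|_\infty=\max_{i,j}|U_{ij}|$, Le et al. (2026) proved
$$\operatorname{err}^2\le\Big(\frac{\beta\delta\epsilon}{n}\Big)^2+\widetilde O\Big(\frac{dk\sigma_k^2\|U\|_\infty^2+1}{\epsilon^2\Delta_k^2}\Big)\tag{1}$$
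with probability $1-\beta$, provided that
$$\Delta_k\ge\widetilde\Omega\Big(\frac{\sqrt d}{\epsilon}+\Big(\frac{\sigma_k\sqrt k}{\epsilon}\Big)^{2/3}+\Big(\frac{k\sigma_k^2\|U\|_\infty}{\epsilon}\Big)^{2/3}\Big).\tag{2}$$

This theorem has two limitations. First, (2) confines it to inputs on which the worst-case algorithm already has small constant error. Second, one short row orthogonal to all the others makes $\|U\|_\infty=1$, although it has no effect on $V_k$. We remove both limitations and also lower the error.

### 1.1 Our contributions

Let $a_i^\top$ be the $i$th row of $A$, and let $\mu_k=\max_i\|e_i^\top U_k\|_2^2$ be the *top-$k$ coherence*. Our bound uses a smaller quantity, the *cross coherence*
$$\chi(A)=\max_i\ \sigma_k^2\,\|\Sigma_k^{-2}V_k^\top a_i\|_2\cdot\|V_{>k}^\top a_i\|_2 .$$
Since $\Sigma_k^{-1}V_k^\top a_i=U_k^\top e_i$, we have
$$\chi(A)^2\le\sigma_k^2\mu_k\le\min\{1,\ k\sigma_k^2\|U\|_\infty^2\}.\tag{3}$$

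The cross coherence can be zero, so the algorithm takes a resolution $\xi\in(0,1/2]$, which costs only a $\log\log(1/\xi)$ term. Set
$$J=\Big\lceil\log_2\frac1\xi\Big\rceil,\qquad L=\Big\lceil\ln\frac{J+6}{\min\{\beta,\delta\}}\Big\rceil,\qquad d_{\rm eff}=k+\sum_{l>k}\min\Big\{1,\frac{\Delta_k^2+kL/\epsilon^2}{(\sigma_k^2-\sigma_l^2)^2}\Big\}\le d .$$

**Theorem 1.** *Let $\epsilon,\delta,\beta\in(0,1)$. There is an $(\epsilon,\delta)$-differentially private algorithm with running time $\widetilde O(nd^2+d^3)$ and the following guarantee, where $C$ is an absolute constant. If $\Delta_k\ge CL/\epsilon$, then with probability at least $1-\beta$,*
$$\operatorname{err}(\widehat X)^2\le C\,\frac{(\chi(A)^2+\xi^2)\,(d_{\rm eff}+L)\,L}{\epsilon^2\Delta_k^2}.$$
*The algorithm is given no information about the spectrum or the coherence of $A$.*

**Corollary 2.** *Take $\xi=1/(2n)$. For every input with $\Delta_k>0$, with probability at least $1-\beta$,*
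$$\operatorname{err}(\widehat X)^2\le\widetilde O\Big(\frac{d_{\rm eff}\,\sigma_k^2\mu_k+1}{\epsilon^2\Delta_k^2}\Big).$$
*The term $+1$ can be dropped when $\Delta_k\ge CL/\epsilon$. In particular, (1) holds without condition (2).*

*Proof.* If $\Delta_k<CL/\epsilon$, use $\operatorname{err}\le1$. Otherwise apply Theorem 1, (3), and $\sigma_k^2\mu_k\ge\Delta_kk/n\ge\xi^2$. ∎

Our second result shows that the rate and the gap condition of Theorem 1 are sharp.

**Theorem 3.** *Let $\epsilon\in(0,1)$, let $\mathcal M$ be $(\epsilon,\delta)$-differentially private, and let $b$ be an integer with $40\le b\le8\ln(\epsilon/\delta)$.*

*(a) Let $\nu\in(0,1]$ and $\lambda_1\ge\dots\ge\lambda_d\ge0$ satisfy*
$$\Delta:=\lambda_k-\lambda_{k+1}\ge\frac{b+d\nu^2}{\epsilon},\qquad d_\lambda:=\sum_{l>k}\frac{\Delta^2}{(\lambda_k-\lambda_l)^2}\ge2b .$$
*There is an input with $\lambda_j\le\sigma_j^2\le\lambda_j+\Delta/256$ for all $j$ and $\chi^2\le\sigma_k^2\mu_k\le\nu^2$ on which $\mathcal M$ has $\operatorname{err}^2\ge2^{-26}\nu^2d_\lambda b/(\epsilon^2\Delta^2)$ with probability at least $1/2$.*

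*(b) If $d\ge k+b$, there is an input with $\chi=0$ and $\Delta_k=\lfloor b/(16\epsilon)\rfloor$ on which $\mathcal M$ has $\operatorname{err}\ge1/4$ with probability at least $3/4$.*

To compare the two theorems, take $\beta=1/4$, $\xi=\nu/2$ and $\delta\le\min\{\epsilon^2,e^{-10},1/\ln(2/\nu)\}$, and choose $b$ as large as allowed. Then $b$ and $L$ are both $\Theta(\log(1/\delta))$. Suppose $d_\lambda\ge\max\{k,2b\}$ and $\Delta\ge C'(b+\sqrt{kb}+d\nu^2)/\epsilon$ for a large constant $C'$. Then $d_{\rm eff}+L=O(d_\lambda)$, and the minimax squared error over the class in (a) is
$$\Theta\Big(\frac{\nu^2\log(1/\delta)}{\epsilon^2}\sum_{l>k}\frac1{(\lambda_k-\lambda_l)^2}\Big).$$
We do not claim that the rate is optimal outside this range, and we have not optimized constants.

### 1.2 Comparison with prior works

Table 1 lists the guarantees for deterministic inputs in this privacy model.

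| Algorithm | $\epsilon^2\Delta_k^2\cdot\operatorname{err}^2$ | Required gap |
|---|---|---|
| Dwork et al. (2014) | $d$ | $\sqrt d/\epsilon$ |
| Nguyen et al. (2026), $k=1$ | $(\min\{n,d\sigma_1^2\}+\sigma_1^4/\Delta_1+d\Delta_1)\,\mu_1$ | $(\sigma_1/\epsilon)^{2/3}$ |
| Le et al. (2026) | $dk\sigma_k^2\Vert U\Vert_\infty^2+1$ | condition (2) |
| Theorem 1 | $d_{\rm eff}\,\chi^2\ \ (\le d\sigma_k^2\mu_k)$ | $1/\epsilon$ |

*Table 1. Logarithmic factors and negligible additive terms are omitted.*

**Comparison for general $k$.** By (3), our bound is at most both earlier rank-$k$ bounds on every input, up to logarithmic factors. As an example, consider well-spread data with $\sigma_k^2$ and $\Delta_k$ of order $n/d$ and $\mu_k=\widetilde O(k/n)$. Both earlier results need $n=\widetilde\Omega(d^{3/2}/\epsilon)$. Ours gives small error from $n=\widetilde O(d\sqrt k/\epsilon)$ rows.

**Comparison for rank one.** The condition of Nguyen et al. implies $\Delta_1=\widetilde\Omega(1/\epsilon)$, because $\sigma_1^2\ge\Delta_1$. At most $2n/\sigma_1^2$ eigenvalues of $A^\top A$ exceed $\sigma_1^2/2$, so $\sigma_1^2d_{\rm eff}=O(\min\{n,d\sigma_1^2\}+d\Delta_1^2/\sigma_1^2)$. We therefore remove their second term and multiply their third by $\Delta_1/\sigma_1^2$.

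**Comparison of lower bounds.** The lower bound of Le et al. treats spectra with an essentially flat tail and has no $\log(1/\delta)$ factor. Theorem 3 allows general tails and includes this factor. It constrains $\mu_k$, whereas theirs constrains $\|U\|_\infty$.

### 1.3 Our approach and techniques

Deleting a row moves the projector $V_kV_k^\top$ by $O(\chi/\Delta_k)$ in Frobenius norm, to first order. Inserting a row can move it by about $1/\Delta_k$. To calibrate noise to the smaller quantity, we must suppress influential rows. The difficulty is that influence is measured against the subspace, which depends on the rows we keep. Le et al. break this circle with a private warm start, which is the source of their $\sqrt d/\epsilon$ requirement. We compute the weights without releasing any intermediate subspace.

**A self-bounding influence.** We define influence as in $\chi$. Its inverse-eigenvalue weighting removes the dependence on $\sigma_1$, as the preconditioner of Le et al. does. The key estimate is that changing the weight of row $j$ changes the influence $\iota_i$ of row $i$ at rate $O((\iota_i+\iota_j)/\Delta_k)$. Neither $d$, nor $k$, nor the relative gap enters this estimate.

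**Reweighting.** We repeatedly recompute the influences and downweight at most $K=O(L/\epsilon)$ rows. Near a solution this map is a contraction with ratio $O(K/\Delta_k)$. We also show that the iteration reaches any solution with few influential rows, starting from uniform weights. A solution for one input gives an approximate solution for each neighbor, and stability follows.

**Release.** We apply a shifted inverse of the weighted Gram matrix to Gaussian vectors. The samples are large along the top subspace, and their other components shrink with the distance of the eigenvalue from the gap. This produces $d_{\rm eff}$. There is only one such release, so we pay no composition cost over iterations.

## 2 Preliminaries

Throughout, $1\le k<d$ and all rows satisfy $\|a_i\|_2\le1$. If $n<d$, we pad the singular values with zeros.

**Notation.** Subscripts $k$ and $>k$ select the first $k$ and the remaining singular vectors or values. We write $\lambda_j(M)$ for the $j$th largest eigenvalue of $M$. For orthogonal projectors $P,P'$ of equal rank, $\|(I-P')P\|_2=\|P-P'\|_2$. The notation $\widetilde O$ hides powers of the logarithms of $n,d,1/\epsilon,1/\delta,1/\beta,1/\xi$. Running times assume exact arithmetic and $O(d^3)$ time per eigendecomposition.

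**Differential privacy.** Two inputs are neighbors if they differ in one row. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal O]+\delta$ for all neighbors and all events $\mathcal O$. The *privacy loss* is the log-ratio of the output densities under $A$ and $A'$, evaluated at an output drawn under $A$. If it exceeds $\epsilon$ with probability at most $\delta$ for every ordered pair of neighbors, then $\mathcal M$ is $(\epsilon,\delta)$-DP.

## 3 Our Algorithm

The algorithm uses the public constants
$$K=\Big\lceil\frac{80L}\epsilon\Big\rceil,\quad\zeta=\frac1{10K},\quad T=J+1+\lceil\log_2(40K)\rceil,\quad m=8(k+2L),\quad\rho=\frac{\epsilon}{10^5\sqrt{mL}} .$$
It privately selects a shift $z$, a margin $\gamma$ and a threshold $\tau\in[2^{-J},1]$. Call $A$ *admissible* for $(z,\gamma)$ if
$$\gamma\ge10^4K,\qquad\sigma_k^2\ge z+\gamma,\qquad\sigma_{k+1}^2\le z-\gamma .$$
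Note that this forces $z\ge\gamma$.

Let $\mathcal W=\{w\in[0,1]^n:\|\mathbf 1-w\|_1\le K\}$ and $M_w=\sum_iw_ia_ia_i^\top$. For $w\in\mathcal W$ we have $A^\top A-KI\preceq M_w\preceq A^\top A$. Hence, for admissible $A$,
$$\lambda_k(M_w)\ge z,\qquad\lambda_{k+1}(M_w)\le z-\gamma.\tag{4}$$
Write $M_w=\sum_j\lambda_jv_jv_j^\top$ and define
$$P_w=\sum_{j\le k}v_jv_j^\top,\qquad Q_w=I-P_w,\qquad B_w=\sum_{j\le k}\frac z{\lambda_j}v_jv_j^\top .$$
Then $\|B_w\|_2\le1$. The *influence* of row $i$ and its normalized version are
$$\iota_i(w)=\|B_wa_i\|_2\,\|Q_wa_i\|_2\le1,\qquad x_i(w)=\max\{1,\iota_i(w)/\tau\}.$$

Let $\psi(u)$ equal $1$ for $u\le2$, $3-u$ for $2\le u\le3$, and $0$ for $u\ge3$. For $y\in\mathbb R_{\ge0}^n$, define $W(y)\in\mathcal W$ by $W(y)_i=\psi(y_i)$ on the $K$ largest coordinates of $y$, with ties broken by index, and $W(y)_i=1$ elsewhere. If at most $K$ coordinates exceed $2$, then $W(y)=\psi(y)$ coordinatewise. Finally, set
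$$F(y)=\ln x(W(y)),\qquad S(y)=\min_{s\ge0}\big(Ks+|\{i:y_i>s\}|\big),$$
where the logarithm is coordinatewise.

**Algorithm 1: Reweighting** (input $A,z,\gamma,\tau$)

1. Set $y^0=0$, and $y^{t+1}=F(y^t)$ for $t=0,\dots,T$.
2. If $\|y^{T+1}-y^T\|_\infty\le\zeta$, set $q=\min\{K,S(y^T)\}$. Otherwise set $q=K$.
3. Return the weights $w=W(y^T)$ and the score $q_\tau(A)=q$.

**Algorithm 2: Release** (input $A,z,\gamma,\tau,w$)

1. If $\tau>\gamma\rho$, abort.
2. Set $\Gamma=\gamma+1/\rho$, $\eta=\Gamma\tau/(\gamma\rho)$ and $\Phi_w=\eta P_w+((\Gamma+z)I-M_w)Q_w$.
3. Draw $G\sim\mathcal N(0,1)^{d\times m}$ and set $N=\Phi_w^{-1}G$.
4. Return the top $k$ left singular vectors $\widehat X$ of $N$.

**Algorithm 3: Main Algorithm**

1. Let $\widehat\lambda_j=\sigma_j^2+\operatorname{Lap}(6/\epsilon)$ for $j=k,k+1$. Set $z=(\widehat\lambda_k+\widehat\lambda_{k+1})/2$ and $\gamma=(\widehat\lambda_k-\widehat\lambda_{k+1})/4$.
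2. If $A$ is not admissible, abort. Otherwise draw $\theta=K/2+\operatorname{Lap}(12/\epsilon)$. Run Algorithm 1 for $\tau=2^{-J},2^{-J+1},\dots,1$, and accept the first $\tau$ with $q_\tau(A)+\operatorname{Lap}(24/\epsilon)\le\theta$. If there is none, abort.
3. Run Algorithm 2 with the accepted $\tau$ and its weights.

Aborting means returning $[e_1\cdots e_k]$. All noise variables are independent.

**Privacy analysis.** Appendix B.1 shows that the score has sensitivity $2$ on admissible inputs. It also shows that a score below $K$ certifies that $N$ is safe to release. Appendix C.1 accounts for the parameter selection.

**Utility analysis.** Appendix B.2 bounds the sampling error and the bias caused by reweighting. The score is zero whenever $\tau\ge\chi(A)$, so with high probability the accepted threshold is $O(\chi(A)+\xi)$. Appendix C.2 combines these facts.

## 4 Related work

**Coherence and output perturbation.** Hardt and Roth (2013), Hardt and Price (2014), and d'Orsi and Novikov (2026) prove coherence-dependent subspace bounds under entry-level or $\ell_1$-type adjacency. The last of these perturbs the projector and needs only top-$k$ coherence. Corollary 2 is a row-level counterpart of that result. Gonen and Gilad-Bachrach (2018) use output perturbation at the row level, with noise governed by the eigengap.

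**Stable estimators.** Our algorithm follows the propose-test-release scheme of Dwork and Lei (2009). Stable outlier removal followed by data-shaped Gaussian noise was developed for means by Brown et al. (2023) and Kuditipudi et al. (2023), and for regression by Brown et al. (2024). Our score $S$ is adapted from Brown et al. (2023). Their filter uses the fact that deleting rows only increases leverage scores. Our influences are not monotone, and the contraction argument replaces that property. Releasing samples with a stable covariance is the Gaussian sampling mechanism of Alabi et al. (2023); see also Blocki et al. (2012). Nguyen et al. (2026) also choose a filtering threshold by the sparse vector technique.

**Spectrum-dependent bounds.** Sums of inverse squared gaps appear in the Frobenius-norm analysis of the Gaussian mechanism by Mangoubi and Vishnoi (2022). Singhal and Steinke (2021) and Tsfadia (2024) obtain dimension-independent guarantees for data very close to a subspace. Theorem 3(b) is a version of the lower bound of Singhal and Steinke for exact subspaces, and we include its short proof.

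**Statistical private PCA.** Liu et al. (2022), Düngler and Sanyal (2026), Gu et al. (2026), and Ene and Nguyen (2026) prove utility for independent samples. The tangent updates of Düngler and Sanyal also exploit the fact that only cross terms move the subspace. Our guarantees hold for fixed matrices.

## 5 AI use statement

This manuscript, including its proofs, was written by an AI model.

## A Main Tools

**Lemma 4** (Dwork and Roth, 2014, Theorems 3.6 and 3.23). *Fix two inputs and queries whose values on them differ by at most $s$. Each of the following has privacy loss at most $\epsilon_0$:*

- *releasing one query with $\operatorname{Lap}(s/\epsilon_0)$ noise;*
- *releasing the index of the first query, if any, that crosses a threshold, with $\operatorname{Lap}(2s/\epsilon_0)$ noise on the threshold and $\operatorname{Lap}(4s/\epsilon_0)$ noise on each query.*

**Lemma 5** (Davidson and Szarek, 2001, Theorem II.13; Halko et al., 2011, Propositions 10.1 and 10.3). *Let $G\sim\mathcal N(0,1)^{d\times m}$ with $m\ge k$. Fix a rank-$k$ orthogonal projector $P$ and a matrix $R$. Each of the following holds with probability at least $1-e^{-L}$:*
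$$\sigma_k(PG)\ge\sqrt m-\sqrt k-\sqrt{2L},\qquad\|RG\|_2\le\|R\|_F+\|R\|_2(\sqrt m+\sqrt{2L}).$$

**Lemma 6** (Daleckii–Krein formula; Bhatia, 1997, Theorem V.3.3). *Let $\varphi:\mathbb R\to\mathbb R$ be continuously differentiable, and let $M,H$ be symmetric. In an eigenbasis of $M$, the derivative of $\varphi(M+sH)$ at $s=0$ has entries $\frac{\varphi(\lambda_i)-\varphi(\lambda_j)}{\lambda_i-\lambda_j}H_{ij}$. The quotient is read as $\varphi'(\lambda_i)$ when $\lambda_i=\lambda_j$.*

The next lemma is the form of the Gaussian sampling mechanism that we need.

**Lemma 7.** *Let $\Phi,\Phi'$ be positive definite and let $R=\Phi'\Phi^{-1}$. Suppose that $\|R^\top R-I\|_F\le\alpha$, where $m\ge L\ge1$ and $0<\alpha\sqrt{mL}\le1/2$. Then the privacy loss of $\Phi^{-1}G$ against $\Phi'^{-1}G$ is at most $3\alpha\sqrt{mL}$ with probability at least $1-e^{-L}$.*

*Proof.* Let $Y=R^\top R-I$ and let $g_1,\dots,g_m$ be the columns of $G$. Since $u-\ln(1+u)\le u^2$ for $|u|\le1/2$, the loss is
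$$\frac12\sum_c\big(g_c^\top Yg_c-\ln\det(I+Y)\big)\le\frac12(\Xi+m\alpha^2),\qquad\Xi:=\sum_c(g_c^\top Yg_c-\operatorname{tr}Y).$$
A standard normal $g$ satisfies $\mathbb Ee^{u(g^2-1)}\le e^{2u^2}$ for $|u|\le1/4$. Diagonalize $Y$ and take $u_0=\sqrt{L/m}/(4\alpha)$. Then $\mathbb Ee^{u_0\Xi}\le e^{2u_0^2m\alpha^2}=e^{L/8}$. By Markov's inequality, $\Xi\le\frac92\alpha\sqrt{mL}$ with probability at least $1-e^{-L}$. Finally, $m\alpha^2\le\alpha\sqrt{mL}$. ∎

## B Algorithm Analysis

In this appendix $z,\gamma,\tau$ are fixed and all inputs are admissible. In particular, $K/\gamma\le10^{-4}$. We measure a change $h$ of the weights in the local norm
$$\|h\|_w=\sum_i|h_i|\,x_i(w).$$
It satisfies $\|h\|_1\le\|h\|_w$ and $\sum_i|h_i|\iota_i(w)\le\tau\|h\|_w$.

### B.1 Privacy Analysis

**Movement of the influences.** Let $w,w+h\in\mathcal W$, so that $\|h\|_1\le2K$. Consider the segment $w+sh$ for $0\le s\le1$, and let a dot denote $d/ds$. By (4), the spectrum avoids $(z-\gamma,z)$. Thus $P$, $B$ and $\Phi$ are fixed smooth functions of $M$, and Lemma 6 applies with $H=\sum_ih_ia_ia_i^\top$. The influences are Lipschitz in $s$, and bounds on their derivatives are meant almost everywhere.

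**Lemma 8.** *At any point of the segment, let $Z=Q\dot PP$ and $f=\sum_j|h_j|\iota_j$. Then*
$$\|(zI-M)Z\|_F\le f,\qquad\|\dot P\|_2\le\|Z\|_F\le\frac f\gamma,\qquad|\dot\iota_i|\le\frac{\|h\|_1\iota_i+2f}\gamma .$$

*Proof.* Work in an eigenbasis of $M$. Lemma 6 gives $\dot P=Z+Z^\top$, where $Z_{lj}=H_{lj}/(\lambda_j-\lambda_l)$ for $j\le k<l$. Since $\lambda_j\ge z>\lambda_l\ge0$,
$$\frac{z-\lambda_l}{\lambda_j-\lambda_l}\le\frac z{\lambda_j}.$$
Therefore
$$\|(zI-M)Z\|_F\le\|QHB\|_F\le\sum_j|h_j|\,\|Qa_j\|_2\|Ba_j\|_2=f .$$
The second claim follows from $z-\lambda_l\ge\gamma$ and from $\|Z+Z^\top\|_2=\|Z\|_2$, which holds because $Z=QZP$.

Lemma 6 also gives $\dot B=ZB+BZ^\top-z^{-1}BHB$. Here $\|ZB+BZ^\top\|_2=\|ZB\|_2\le f/\gamma$, $\|H\|_2\le\|h\|_1$ and $z\ge\gamma$. Hence
$$\|\dot Ba_i\|_2\le\frac{f+\|h\|_1\|Ba_i\|_2}\gamma,\qquad\|\dot Qa_i\|_2\le\frac f\gamma .$$
The product rule, with $\|Ba_i\|_2,\|Qa_i\|_2\le1$, gives the last claim. ∎

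**Lemma 9.** *For $w,w+h\in\mathcal W$ and every row $i$:*

*(a) $\|h\|_{w+sh}\le2\|h\|_w$ for $0\le s\le1$;*

*(b) $|x_i(w+h)-x_i(w)|\le x_i(w)/2+8\|h\|_w/\gamma$;*

*(c) $|\ln x_i(w+h)-\ln x_i(w)|\le6\|h\|_w/\gamma$.*

*Proof.* Let $E(s)=\|h\|_{w+sh}$. Lemma 8 implies
$$|\dot x_i|\le(\|h\|_1x_i+2E)/\gamma.\tag{5}$$
Multiplying by $|h_i|$ and summing gives $|\dot E|\le3\|h\|_1E/\gamma\le(6K/\gamma)E$. This proves (a).

For (b), let $u=\max_s|x_i(w+sh)-x_i(w)|$. Integrating (5) gives $u\le(2K(x_i(w)+u)+4E(0))/\gamma$. Now rearrange, using $2K/\gamma\le1/4$.

For (c), use $x_i\ge1$ and $\|h\|_1\le E$ in (5) to get $|\dot x_i|/x_i\le3E/\gamma\le6E(0)/\gamma$. ∎

**Convergence of the reweighting.** The next lemma says that Algorithm 1 finds every approximate fixed point with few influential rows. The starting point need not be close to it.

**Lemma 10.** *Suppose that $\bar y\in\mathbb R^n_{\ge0}$ has at most $K$ coordinates above $1$, and that $r:=\|F(\bar y)-\bar y\|_\infty\le1/4$. Let $\bar w=W(\bar y)$. Then the iterates of Algorithm 1 satisfy*
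$$\|y^{T+1}-y^T\|_\infty\le\zeta,\qquad\|y^T-\bar y\|_\infty\le2r+\zeta,\qquad\|W(y^T)-\bar w\|_{\bar w}\le e^5K(2r+\zeta).$$

*Proof.* Let $\mathcal I=\{i:\bar y_i>1\}$ and $\mathcal B=\{y\ge0:\|y-\bar y\|_\infty\le1\}$.

*Step 1: $F$ is a contraction of $\mathcal B$.* For $y\in\mathcal B$, only coordinates in $\mathcal I$ can exceed $2$, so $W(y)=\psi(y)$. Moreover, $W(y)_i=0$ whenever $\bar y_i\ge4$. Thus for $y,y'\in\mathcal B$, the difference $W(y')-W(y)$ is supported on the at most $K$ rows with $1<\bar y_i<4$.

Suppose also that $F(y)\in\mathcal B$. Then $x_i(W(y))\le e^5$ on these rows. Since $\psi$ is $1$-Lipschitz, we obtain the first inequality below, and Lemma 9(c) gives the second:
$$\|W(y')-W(y)\|_{W(y)}\le e^5K\|y'-y\|_\infty,\qquad\|F(y')-F(y)\|_\infty\le\tfrac12\|y'-y\|_\infty.\tag{6}$$
Taking $y=\bar y$ shows that $\|F(y')-\bar y\|_\infty\le3/4$ for all $y'\in\mathcal B$. So $F(\mathcal B)\subseteq\mathcal B$, and (6) holds for all pairs in $\mathcal B$. Hence $F$ has a fixed point $y^*\in\mathcal B$, and $\|y^*-\bar y\|_\infty\le2r$.

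*Step 2: the iterates enter $\mathcal B$.* Let $w^t=W(y^t)$, $\bar x=x(\bar w)$ and $D_t=\|w^t-\bar w\|_{\bar w}$. For $j\notin\mathcal I$ we have $\bar x_j\le e^{5/4}<4$. Lemma 9(b) then gives
$$x_j(w^t)\le6+8D_t/\gamma .$$

Now consider a row $i$ with $\bar x_i>e^4+32D_t/\gamma$. It has $\bar y_i>3$, so $i\in\mathcal I$ and $\bar w_i=0$. Lemma 9(b) gives
$$x_i(w^t)\ge\bar x_i/2-8D_t/\gamma>27+8D_t/\gamma .$$
Thus $y_i^{t+1}=\ln x_i(w^t)$ exceeds $3$ and exceeds every coordinate of $y^{t+1}$ outside $\mathcal I$. It is therefore among the $K$ largest, and $w_i^{t+1}=0=\bar w_i$.

So such rows contribute nothing to $D_{t+1}$. Since $w^{t+1}-\bar w$ has at most $2K$ nonzero entries,
$$D_{t+1}\le2K(e^4+32D_t/\gamma)\le110K+D_t/2 .$$
We have $w^0=\mathbf 1$ and $\bar x_i\le1/\tau\le2^J$, so $D_0\le2^JK$. Hence $D_J\le221K$. By Lemma 9(c), $\|y^{J+1}-F(\bar y)\|_\infty\le1326K/\gamma<1/2$. Therefore $y^{J+1}\in\mathcal B$.

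*Step 3.* For $t\ge T$, contraction gives $\|y^t-y^*\|_\infty\le2\cdot2^{-(T-J-1)}\le\zeta/2$. This proves the first two claims. The third follows from (6) with $y=\bar y$. ∎

**Neighboring inputs.** We use three immediate properties of $S$:

- changing one coordinate changes $S$ by at most $1$;
- $S(y')\le S(y)+K\|y'-y\|_\infty$;
- if $S(y)<K$, then at most $K-1$ coordinates of $y$ exceed $1$.

**Lemma 11.** *Let $A,A'$ be admissible neighbors, and let $w,w'$ be their weights from Algorithm 1. Then $|q_\tau(A)-q_\tau(A')|\le2$. If $q_\tau(A)<K$, there are also $w^\circ,\bar w\in\mathcal W$ such that $w^\circ$ vanishes on the changed row and*
$$\|w^\circ-w\|_w\le21,\qquad\|\bar w-w^\circ\|'_{w^\circ}\le21,\qquad\|w'-\bar w\|'_{\bar w}\le149 .$$
*Primes mark quantities computed from $A'$.*

*Proof.* Suppose that row $n$ is the changed row and that $q_\tau(A)<K$. Let $y=y^T$. Then $\|F(y)-y\|_\infty\le\zeta$, at most $K-1$ coordinates of $y$ exceed $1$, and $w=\psi(y)$.

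First remove the old row. Let $w^\circ\in\mathcal W$ be $w$ with its last coordinate set to zero. If $w_n>0$ then $y_n<3$, so
$$\|w^\circ-w\|_w=w_nx_n(w)\le e^{3+\zeta}\le21 .$$
Lemma 9(c) gives $\|\ln x(w^\circ)-y\|_\infty\le\zeta+126/\gamma$.

Next insert the new row. We have $M_{w^\circ}=M'_{w^\circ}$, so $x'_i(w^\circ)=x_i(w^\circ)$ for $i<n$. Define $\bar y_i=y_i$ for $i<n$ and $\bar y_n=\ln x'_n(w^\circ)$. At most $K$ coordinates of $\bar y$ exceed $1$. Hence $\bar w:=W(\bar y)=\psi(\bar y)$ differs from $w^\circ$ only in row $n$, and
$$\|\bar w-w^\circ\|'_{w^\circ}=\psi(\bar y_n)e^{\bar y_n}\le21 .$$
A second use of Lemma 9(c) gives
$$r:=\|F'(\bar y)-\bar y\|_\infty\le\zeta+252/\gamma\le0.13/K .$$

Finally, apply Lemma 10 to $A'$, noting that $2r+\zeta\le1/K$. The run on $A'$ passes the test in line 2 of Algorithm 1. Its $T$th iterate is within $1/K$ of $\bar y$, and $\|w'-\bar w\|'_{\bar w}\le e^5\le149$. Consequently,
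$$q_\tau(A')\le S(\bar y)+1\le S(y)+2=q_\tau(A)+2 .$$
The inequality $q_\tau(A')\le q_\tau(A)+2$ is trivial when $q_\tau(A)=K$. Exchanging $A$ and $A'$ completes the proof. ∎

**Lemma 12.** *If $A,A'$ are admissible neighbors and $q_\tau(A)<K$, then Algorithm 2, run with the weights from Algorithm 1, has privacy loss at most $\epsilon/3$ with probability at least $1-e^{-L}$. This holds with $N$ regarded as its output.*

*Proof.* If $\tau>\gamma\rho$, both runs abort. Otherwise $\eta\le\Gamma$. The eigenvalues of $\Phi$ are $\eta$ on the top subspace and $\phi_l=\Gamma+z-\lambda_l\ge\Gamma$ for $l>k$.

Consider a segment with direction $h$, and let $E$ be the local norm of $h$ at the current point. Lemma 6 gives
$$P\dot\Phi P=0,\qquad Q\dot\Phi Q=-QHQ,\qquad\dot\Phi_{lj}=(\eta-\phi_l)Z_{lj}\quad(j\le k<l).$$
The lower diagonal block of $\dot\Phi\Phi^{-1}$ therefore has Frobenius norm at most $\|h\|_1/\Gamma\le\rho E$. Since $|\eta-\phi_l|\le\phi_l$ and $\Gamma\ge\gamma$, Lemma 8 bounds the Frobenius norm of each off-diagonal block by
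$$\frac{\Gamma\|Z\|_F+\|(zI-M)Z\|_F}\eta\le\frac{2\Gamma f}{\gamma\eta}\le\frac{2\Gamma\tau E}{\gamma\eta}=2\rho E .$$
Summing squares gives $\|\dot\Phi\Phi^{-1}\|_F\le3\rho E$.

The three segments of Lemma 11 form a continuous path from $\Phi_w$ to $\Phi'_{w'}$, because $\Phi_{w^\circ}=\Phi'_{w^\circ}$. By Lemma 9(a), along this path
$$\int\|\dot\Phi\Phi^{-1}\|_F\le6\rho\,(21+21+149)\le\ell:=1200\rho .$$
Let $R(s)=\Phi(s)\Phi_w^{-1}$. Then $\dot R=\dot\Phi\Phi^{-1}R$, so
$$\tfrac d{ds}\|R-I\|_F\le\|\dot\Phi\Phi^{-1}\|_F\,(1+\|R-I\|_F).$$
At the endpoint, $\|R-I\|_F\le e^\ell-1$. Hence $\|R^\top R-I\|_F\le e^{2\ell}-1\le5000\rho$. Apply Lemma 7 with $\alpha=5000\rho$, for which $\alpha\sqrt{mL}=\epsilon/20$. ∎

### B.2 Utility Analysis

**Lemma 13.** *Let $A$ be admissible and $w\in\mathcal W$. Set $d_\Gamma=\sum_{l>k}\Gamma^2/(\Gamma+z-\sigma_l^2)^2$. With probability at least $1-2e^{-L}$, Algorithm 2 returns $\widehat X$ with*
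$$\operatorname{err}(\widehat X)\le\frac{2\tau}{\gamma\rho\sqrt m}\big(\sqrt{d_\Gamma}+2\sqrt m\big)+\frac{2K\max\{\tau,\chi(A)\}}\gamma .$$

*Proof.* If $\tau>\gamma\rho$, the right side exceeds $1$. So assume that the algorithm does not abort.

We first bound the bias. Since $z\le\sigma_k^2$, we have $\iota_i(\mathbf 1)\le\chi(A)$ for all $i$. Lemmas 8 and 9(a), applied on the segment from $\mathbf 1$ to $w$, give
$$\|P_w-V_kV_k^\top\|_2\le\frac{2\tau\|w-\mathbf 1\|_{\mathbf 1}}\gamma\le\frac{2K\max\{\tau,\chi(A)\}}\gamma,$$
where $\|\cdot\|_{\mathbf 1}$ is the local norm at the all-ones weights.

For the sampling error, note that $P_wN=P_wG/\eta$ and $\sqrt k+\sqrt{2L}\le\sqrt m/2$. Also $\lambda_l(M_w)\le\sigma_l^2$, so $\|Q_w\Phi_w^{-1}\|_F\le\sqrt{d_\Gamma}/\Gamma$ and $\|Q_w\Phi_w^{-1}\|_2\le1/\Gamma$. By Lemma 5, with probability at least $1-2e^{-L}$,
$$\sigma_k(N)\ge\sigma_k(P_wN)\ge\frac{\sqrt m}{2\eta},\qquad\|Q_wN\|_2\le\frac{\sqrt{d_\Gamma}+2\sqrt m}\Gamma .$$
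The singular value decomposition of $N$ gives $\widehat X=NY$ for a matrix $Y$ with $\|Y\|_2=1/\sigma_k(N)$. Therefore
$$\|\widehat X\widehat X^\top-P_w\|_2=\|Q_w\widehat X\|_2\le\|Q_wN\|_2/\sigma_k(N).$$
Substitute $\eta/\Gamma=\tau/(\gamma\rho)$ and add the bias. ∎

## C Private selection of $z$, $\gamma$ and $\tau$

Draw all $J+4$ Laplace variables of Algorithm 3 in advance. Let $\mathcal G$ be the event that each has magnitude at most $L$ times its scale. Then $\Pr[\mathcal G]\ge1-(J+4)e^{-L}$. The following facts hold on $\mathcal G$.

**(G1)** If $\gamma\ge10^4K$, then every input that differs from $A$ in at most $L/\epsilon$ rows is admissible. Indeed, replacing a row moves each eigenvalue by at most $1$. So the $k$th and $(k+1)$st eigenvalues of such an input are within $7L/\epsilon\le\gamma$ of $z+2\gamma$ and $z-2\gamma$, respectively.

**(G2)** An accepted threshold satisfies $q_\tau(A)\le K/2+36L/\epsilon<K$.

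**(G3)** A threshold with $q_\tau(A)\le2L/\epsilon$ is accepted if it is reached, because $38L/\epsilon\le K/2$.

### C.1 Privacy cost

**Theorem 14.** *Algorithm 3 is $(\epsilon,\delta)$-DP.*

*Proof.* Fix neighbors $A,A'$. Consider the transcript consisting of $(z,\gamma)$, then $\tau$ or an abort symbol, then $N$ or an abort symbol. Its privacy loss is the sum of three conditional losses. The first is at most $\epsilon/3$ by Lemma 4.

Suppose that $\mathcal G$ holds in the run on $A$. If $\gamma<10^4K$, both inputs abort given this $(z,\gamma)$, and the remaining losses are zero. Otherwise both inputs are admissible by (G1). Their scores then differ by at most $2$ (Lemma 11), so the second loss is at most $\epsilon/3$ (Lemma 4).

The matrix $G$ is independent of the Laplace variables. By (G2) and Lemma 12, the third loss is at most $\epsilon/3$ except with conditional probability $e^{-L}$. The total loss thus exceeds $\epsilon$ with probability at most $(J+5)e^{-L}\le\delta$. The output is a function of the transcript. ∎

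### C.2 Utility guarantee

We prove a stronger statement than Theorem 1. In it, a few highly influential rows do not affect the term that contains $d_{\rm eff}$. The error bound of Theorem 1 is the case $A^\circ=A$.

**Theorem 15.** *Suppose that $\Delta_k\ge5\cdot10^4K$. Let $A^\circ$ be any input that differs from $A$ in at most $L/\epsilon$ rows. With probability at least $1-\beta$, Algorithm 3 run on $A$ satisfies*
$$\operatorname{err}(\widehat X)^2=O\Big(\frac{(\chi(A^\circ)^2+\xi^2)(d_{\rm eff}+L)L+\chi(A)^2L^2}{\epsilon^2\Delta_k^2}\Big).$$

*Proof.* Assume $\mathcal G$. Then $|4\gamma-\Delta_k|\le K$. It follows that $\Delta_k/5\le\gamma\le\Delta_k/3$, and so $\gamma\ge10^4K$. By (G1), the inputs $A$ and $A^\circ$ are admissible, as are the intermediate inputs obtained by replacing one row at a time.

Let $\tau^\circ$ be the smallest grid value that is at least $\chi(A^\circ)$. It exists by (3), and $\tau^\circ\le2\max\{\chi(A^\circ),\xi\}$. For the input $A^\circ$ and this threshold, $F(0)=0$, so the score is zero. Lemma 11 gives $q_{\tau^\circ}(A)\le2L/\epsilon$. By (G3), some $\tau\le\tau^\circ$ is accepted.

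Next, $\sigma_k^2-z\le3\gamma$ and $z-\sigma_l^2\ge\gamma$ for $l>k$. Hence $z-\sigma_l^2\ge(\sigma_k^2-\sigma_l^2)/4$. Since $L/\epsilon\le\Delta_k$, we also have $\Gamma^2=O(\Delta_k^2+kL/\epsilon^2)$. Therefore
$$d_\Gamma+m\le\sum_{l>k}\min\Big\{1,\frac{16\Gamma^2}{(\sigma_k^2-\sigma_l^2)^2}\Big\}+m=O(d_{\rm eff}+L).$$
Apply Lemma 13, using $1/(\rho\sqrt m)=10^5\sqrt L/\epsilon$ and $K=O(L/\epsilon)$. The total failure probability is at most $(J+6)e^{-L}\le\beta$. ∎

### C.3 Overall runtime

The algorithm evaluates $F$ at most $(J+1)(T+1)$ times. Each evaluation forms and diagonalizes $M_w$, computes the influences, and sorts them. This takes $O(nd^2+d^3+n\log n)$ time. The minimum defining $S(y)$ is attained at $0$ or at a coordinate of $y$, so it can be read from the sorted list. The release takes a further $O(d^2m)$ time. The total is $\widetilde O(nd^2+d^3)$. Together with Theorems 14 and 15, this proves Theorem 1.

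## D Lower bound

We prove Theorem 3. As in Le et al. (2026), we hide signs in the cross terms of $A^\top A$. We place $b$ signs in each repeated row, which yields the factor $\log(1/\delta)$. The use of repetition and group privacy to gain this factor follows Steinke and Ullman (2016).

Let $t=\lfloor b/(16\epsilon)\rfloor\ge b/(32\epsilon)$. If $A$ and $A^0$ differ in at most $t$ rows, group privacy gives
$$\Pr[\mathcal M(A)\in\mathcal O]\le e^{t\epsilon}\Big(\Pr[\mathcal M(A^0)\in\mathcal O]+\frac\delta\epsilon\Big)\le e^{b/16}\big(\Pr[\mathcal M(A^0)\in\mathcal O]+e^{-b/8}\big).\tag{7}$$
Let $p=\lfloor(d-k)/b\rfloor$. For $1\le s\le p$, define the block $I_s=\{k+(s-1)b+1,\dots,k+sb\}$. Draw independent uniform signs $\omega_l$, and set $u_s=b^{-1/2}\sum_{l\in I_s}\omega_le_l$. Write $\widehat P=\widehat X\widehat X^\top$ for the output projector and $P=V_kV_k^\top$ for the target.

### D.1 The error rate

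**Construction.** For each $j$, include $\lceil\lambda_j/\nu^2\rceil$ equal rows parallel to $e_j$ whose squared norms sum to $\lambda_j$. These rows have norm at most $\nu$. For each $s$, add $t$ copies of $a_s=(\nu e_k+u_s)/4$. Then $A^\top A=\operatorname{diag}(\lambda)+H$, where
$$H=t\sum_sa_sa_s^\top\succeq0,\qquad\|H\|_2=\frac{t(p\nu^2+1)}{16}\le\frac\Delta{256}.$$
Weyl's inequality gives the claimed spectrum. We also get $t\le\Delta/16$ and $pt\nu^2\le\Delta/16$.

**The top subspace and its coherence.** The top subspace is spanned by $e_1,\dots,e_{k-1}$ and an eigenvector $v$ supported on coordinates $k,\dots,d$. Its eigenvalue $\lambda_*$ lies in $[\lambda_k,\lambda_k+\Delta/256]$. Its $k$th coordinate is nonzero, since otherwise $\lambda_*\le\lambda_{k+1}+\Delta/256$. Scale $v$ so that this coordinate is $1$, and let $c_s=\langle a_s,v\rangle$. For $l\in I_s$, the eigenvector equation gives
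$$v_l=\frac{tc_s\omega_l}{4\sqrt b\,(\lambda_*-\lambda_l)},\qquad\text{and hence}\qquad c_s=\frac\nu4+\frac{tc_s}{16b}\sum_{l\in I_s}\frac1{\lambda_*-\lambda_l}.$$
The coordinates after the last block vanish. It follows that $\nu/4\le c_s\le\nu/2$ and $\|v\|_2^2\le1+pt^2\nu^2/(64\Delta^2)\le2$.

Thus $\|Pa_s\|_2=c_s/\|v\|_2\le\nu$. Every row $a$ therefore satisfies $\sigma_k\|\Sigma_k^{-1}V_k^\top a\|_2\le\|Pa\|_2\le\nu$, which proves $\sigma_k^2\mu_k\le\nu^2$. Moreover, $Pe_k=v/\|v\|_2^2$, so
$$\omega_l\,(Pe_k)_l\ge\frac{t\nu}{64\sqrt b\,(\lambda_k-\lambda_l)}\qquad(l\in I_s).\tag{8}$$

**Privacy and subspace error.** Decode $\widehat\omega_l=\operatorname{sign}((\widehat Pe_k)_l)$, with $\operatorname{sign}(0)=1$. Call block $s$ *recovered* if fewer than $b/4$ of its signs are wrong.

If the $t$ copies of $a_s$ are replaced by zero rows, the output is independent of the signs in $I_s$. By Hoeffding's inequality, the block is then recovered with probability at most $e^{-b/8}$. Averaging (7) over $\omega$ shows that, on the true input, it is recovered with probability at most $2e^{-b/16}\le1/4$.

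Give block $s$ the weight $g_s=\Delta^2/(\lambda_k-\lambda_{k+sb})^2$. The summands of $d_\lambda$ are nonincreasing and at most $1$, so $b\sum_sg_s\ge d_\lambda-b\ge d_\lambda/2$. By Markov's inequality, with probability at least $1/2$ the unrecovered blocks carry at least half of the total weight. On that event, (8) gives
$$\operatorname{err}^2\ge\|(\widehat P-P)e_k\|_2^2\ge\sum_{s\text{ unrecovered}}\frac b4\cdot\frac{t^2\nu^2g_s}{2^{12}\,b\,\Delta^2}\ge\frac{t^2\nu^2d_\lambda}{2^{16}\,b\,\Delta^2}\ge\frac{\nu^2d_\lambda b}{2^{26}\epsilon^2\Delta^2}.$$
Some fixed $\omega$ makes this event have probability at least $1/2$. This proves Theorem 3(a). ∎

### D.2 The gap condition

Let $A$ consist of $t$ copies of each of $e_1,\dots,e_{k-1},u_1$. Then $\chi(A)=0$ and $\Delta_k=t$.

Suppose that a fixed output has error below $1/4$ for two choices $u_1,u_1'$. Then $\|u_1u_1^\top-u_1'u_1'^\top\|_2<1/2$, so $|\langle u_1,u_1'\rangle|\ge1/2$. By Hoeffding's inequality, a fixed output therefore has error below $1/4$ for at most a $2e^{-b/8}$ fraction of the sign vectors.

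Replacing the copies of $u_1$ by zero rows makes the output independent of $\omega$. By (7), the probability of error below $1/4$ on the true input, averaged over $\omega$, is at most $3e^{-b/16}<1/4$. Fixing a suitable $\omega$ proves Theorem 3(b). ∎
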